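# The Amortized Randomness of Three-Secret Sharing Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In three-secret sharing, a dealer holding a triple of secrets from a known finite domain prepares three shares, so that each pair of shares discloses one secret and nothing else. We show that no algorithm, given the domain, can approximate within a fixed additive constant the number of random bits per instance needed to share many instances together. This holds for perfect security and for worst-case statistical security with vanishing error, even when the third secret is constant. The alphabets of the other two secrets are part of the input. Consequently, every effective method for lower bounding this rate is off by arbitrarily many bits on some domain, and the block length needed to approach the perfectly secure rate has no computable bound. The proof is a reduction from the sofic value of subgroup tests, which is uncomputable by the work of Bowen, Chapman, Lubotzky and Vidick.

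## I. Introduction

This paper concerns the three-secret sharing (3SS) problem of Anilkumar, Rajesh, Narayanan, Prabhakaran and Prabhakaran [1]. A dealer is given $(x_1,x_2,x_3)$ from a publicly known finite domain $\mathcal S$ and outputs shares $W_{12},W_{23},W_{31}$. Party $\mathsf P_i$ sees the two shares that carry the index $i$. It must recover $x_i$, and the distribution of what it sees may depend on $x_i$ only. The least amount of randomness that suffices is denoted by $\rho(\mathcal S)$.

The authors of [1] found $\rho(\mathcal S)$ for all domains of binary secrets. They also proved an information-theoretic lower bound for arbitrary domains. Whenever that bound meets $\rho(\mathcal S)$, it also determines the amortized rate $\lim_n\frac1n\rho(\mathcal S^n)$. They left open how far this extends: can long blocks save randomness, for binary or larger secrets, or is a better lower bound all that is missing?

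We show that for general finite alphabets *the amortized rate is uncomputable*, even approximately. Long blocks can therefore save arbitrarily many bits per instance, and no computable function of the domain bounds the block length at which the savings appear. Moreover, no effective strengthening of the lower bound is tight for all domains, whatever auxiliary variables or information inequalities it uses. The rate remains uncomputable if a vanishing error in correctness and privacy is allowed.

Multi-secret sharing and its randomness cost were studied in [2], [3]. The three-party version arises from the transcripts of secure computation protocols [4], and it yields a three-bit randomness lower bound for privately computing AND [5]. Marszalik [6] recently extended the one-shot classification of [1] to four binary secrets. Elsewhere in information theory, undecidability is known for network coding and for entropic representability of matroids, where the number of variables is part of the input [7], [8]. Capacity is known to be uncomputable for channels with memory [9] and for Gaussian networks [10]. Our setting has three parties, finite alphabets and no memory.

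The closest earlier results are the lower bounds of [1] and of Data, Prabhakaran and Prabhakaran [4]. From them we take the observation that privacy makes certain shares behave identically under different distributions of the secrets. Our source of undecidability is [11], [12], which Lyons, Terlov and Vidnyánszky [13] have applied to local statistics of graphs. Our scheme adapts Beaver's precomputation of oblivious transfer [14]. Fourier-analytic rigidity arguments related to ours appear in the study of secure non-interactive reductions [15], [16].

In the hard domains, the first two secrets are the two sides of a batch of oblivious transfers. The choice bits form a word of one of several linear codes, and $\mathsf P_3$ may not learn which code is in use. Its two shares must therefore serve all the codes. We show that in any scheme that uses little randomness, these shares carry a notion of distance that agrees with Hamming distance in every one of the codes (Section III). We then choose the codes so that a finite graph with prescribed local structure can be read off from these distances (Section IV).

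## II. Problem Setup

**Definition 1.** A *domain* is a nonempty set $\mathcal S\subseteq\mathcal X_1\times\mathcal X_2\times\mathcal X_3$, where the $\mathcal X_i$ are finite. A *scheme* for $\mathcal S$ consists of a distribution $P_R$ on a finite set $\mathcal R$ and a map $\psi$ that produces $(W_{12},W_{23},W_{31})=\psi(\mathbf x,R)$ from $\mathbf x\in\mathcal S$ and $R\sim P_R$. The views of the parties are
$$W_1=(W_{12},W_{31}),\qquad W_2=(W_{23},W_{12}),\qquad W_3=(W_{31},W_{23}).$$
The scheme is *$\eta$-secure* if the following hold for $i=1,2,3$.

- **Correctness.** There is a map $\phi_i$ such that $\mathbb P(\phi_i(W_i)\ne x_i)\le\eta$ for every $\mathbf x\in\mathcal S$.
- **Privacy.** If $\mathbf x,\mathbf x'\in\mathcal S$ and $x_i=x_i'$, the laws of $W_i$ under $\mathbf x$ and $\mathbf x'$ are within total variation distance $\eta$.

**Definition 2.** Let $\rho_\eta(\mathcal S)$ be the least value of $\log_2|\mathcal R|$ among $\eta$-secure schemes, so that $\rho=\rho_0$ is the randomness complexity of [1]. The *perfect* and *statistical* amortized rates are
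$$\overline\rho(\mathcal S)=\lim_{n\to\infty}\frac{\rho(\mathcal S^n)}n,\qquad \underline\rho(\mathcal S)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\frac{\rho_\eta(\mathcal S^n)}n .$$

By subadditivity, the first limit exists and equals the infimum over $n$. Clearly $\underline\rho\le\overline\rho$. Below, an algorithm is allowed to run forever on inputs that it does not accept.

**Theorem 1.** Consider pairs $(\mathcal S,r)$, where $\mathcal S$ is a domain with $|\mathcal X_3|=1$ and $r$ is an integer. No algorithm accepts every pair with $\underline\rho(\mathcal S)\ge r+1$ while accepting no pair with $\overline\rho(\mathcal S)\le r$.

**Corollary 2.** Fix an integer $a\ge1$. The following hold even among domains with $|\mathcal X_3|=1$.

1. Suppose an algorithm, given $\mathcal S$, lists rational lower bounds on $\overline\rho(\mathcal S)$, possibly forever. Then for some $\mathcal S$, all the listed numbers are at most $\underline\rho(\mathcal S)-a$.
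2. No algorithm outputs, for every $\mathcal S$, a rational number in $[\underline\rho(\mathcal S)-a,\ \overline\rho(\mathcal S)+a]$.
3. For every computable function $f$, there is an $\mathcal S$ with $\frac1n\rho(\mathcal S^n)>\overline\rho(\mathcal S)+a$ for all $n\le f(|\mathcal S|)$.

*Proof.* We have $\overline\rho(\mathcal S^a)=a\overline\rho(\mathcal S)$ and $\underline\rho(\mathcal S^a)\ge a\underline\rho(\mathcal S)$. If part 1 failed, we could run the algorithm on $\mathcal S^a$ and accept $(\mathcal S,r)$ once it lists a number above $ar$. This contradicts Theorem 1.

If part 2 failed, subtracting $a$ from the output would contradict part 1 with the constant $3a$.

For part 3, note that $\rho$ itself is computable. For a given $|\mathcal R|$, each share takes at most $|\mathcal S||\mathcal R|$ values, so there are finitely many choices of $\psi$ and the $\phi_i$ up to renaming. For each choice, perfect security is a rational linear feasibility problem in $P_R$. Some $|\mathcal R|$ works, by one-time pads. So if part 3 failed, a rational approximation of $\min_{n\le f(|\mathcal S|)}\frac1n\rho(\mathcal S^n)$ would contradict part 2. ∎

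*Notation.* Entropies are in bits, and $|x|$ is the Hamming weight of a binary vector $x$. For a random vector $X\in\mathbb F_2^N$, its *deficiency* given $Z$ is $\operatorname{def}(X|Z)=N-H(X|Z)$. If $X_1,X_2$ are disjoint subvectors of $X$, then
$$\operatorname{def}(X_1|Z,X_2)\le\operatorname{def}(X|Z),\qquad H(X)\le2\sqrt{N\,\mathbb E|X|}.\tag{1}$$
The first inequality is the chain rule. The second follows from the bound $h(p)\le2\sqrt p$ on binary entropy.

We call $B'$ a *copy of $B$ over $Z$* if it is jointly distributed with $(Z,B)$ and $(Z,B')$ has the same law as $(Z,B)$. No independence is assumed.

## III. Information-Theoretic Bounds for Oblivious Transfer Domains

**Definition 3.** Let $C_0,\dots,C_k\subseteq\mathbb F_2^\ell$ be linear codes, each containing the all-ones word $\mathbf 1$, and let $L=8\ell$. For a table $M=(M_{i,b})_{i\in[\ell],\,b\in\mathbb F_2}$ of $L$-bit strings and a word $c\in\mathbb F_2^\ell$, write $M[c]=(M_{i,c_i})_i$. The domain $\mathcal S(C_0,\dots,C_k)$ consists of all triples
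$$x_1=(t,M),\qquad x_2=(t,c,M[c]),\qquad x_3=0,$$
where $0\le t\le k$, $c\in C_t$ and $M$ is arbitrary. We call $t$ the *label*.

We write $C_t^m\subseteq\mathbb F_2^{\ell m}$ for the direct sum of $m$ copies of $C_t$, and use the notation $M[c]$ for tables of any length.

**Lemma 3.** Suppose a linear code $C\subseteq\mathbb F_2^{\ell m}$ contains, for every $t$, the image of $C_t^m$ under some permutation of the coordinates. Then
$$\overline\rho(\mathcal S(C_0,\dots,C_k))\le2L\ell+\tfrac1m\dim C .$$

*Proof.* A *pad* consists of a uniform table $M^*$ of length $\ell m$ and an independent uniform word $c^*\in C$. It costs $2L\ell m+\dim C$ random bits. To share $n$ instances, the dealer draws $\lfloor n/m\rfloor+k+1$ independent pads. For each pad, it puts $M^*$ in $W_{31}$ and $(c^*,M^*[c^*])$ in $W_{23}$. The view of $\mathsf P_3$ thus does not depend on the secrets.

The dealer writes the $n$ labels in $W_{12}$. By a fixed rule, it groups the instances with the same label into batches of size $m$, completes partial batches with $M=0$, $c=0$, and assigns a pad to each batch. After the permutation for its label is applied, a batch is a pair $(M,c)$ with $c\in C$. The dealer adds to $W_{12}$ the word $e=c+c^*$ and the table
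$$D_{i,b}=M_{i,b}+M^*_{i,b+e_i}.$$

Party $\mathsf P_1$ recovers $M$. The pair $(M^*,e)$ is uniform, and together with $M$ it determines $D$. So the view of $\mathsf P_1$ depends only on its own secret.

Party $\mathsf P_2$ recovers $c=e+c^*$ and $M[c]=D[c]+M^*[c^*]$. The other entries of $D$ are masked by entries of $M^*$ that it does not hold. So its view also depends only on its own secret. Letting $n\to\infty$ gives the bound. ∎

The next lemma recovers part of this structure from an arbitrary scheme.

**Lemma 4.** Suppose $\underline\rho(\mathcal S(C_0,\dots,C_k))<2L\ell+\beta$, where $0\le\beta\le\ell$. Then for some $n$ there are finite random variables $A,B,Q_0,\dots,Q_k$, and words $c_t\in C_t^n$ that are functions of $(B,Q_t)$, with the following properties.

(a) $Q_0,\dots,Q_k$ are conditionally independent given $(A,B)$.

(b) $H(B|A)\le(\beta+1)n$, and $H(c_t|A,Q_t)\ge(\dim C_t-1)n$ for all $t$.

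(c) For any $s,t$, let $B',B''$ be copies of $B$ over $(A,Q_s,Q_t)$, and let primes denote the words computed from them. Then
$$\Big|\,\mathbb E|c_s'+c_s''|-\mathbb E|c_t'+c_t''|\,\Big|\le n .$$

*Proof.* Take a sequence of $\eta$-secure schemes for $\mathcal S^n$ with $n\to\infty$, $\eta\to0$ and $\log_2|\mathcal R|\le(2L\ell+\beta)n$. Every secret and share takes $2^{O(n)}$ values. A change of $o(1)$ in total variation therefore changes entropies by $o(n)$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $o(n)$.

In *experiment $t$*, all $n$ labels equal $t$, and the table $M$ and the word $c\in C_t^n$ are uniform and independent. Put
$$Y=(c,M[c]),\qquad A=W_{31},\qquad B=W_{23},\qquad Q=W_{12}.$$
By privacy against $\mathsf P_3$, the law of $(A,B)$ in every experiment is within $\eta$ of its law under one fixed secret. Hence
$$H(A,B)\lesssim(2L\ell+\beta)n.\tag{2}$$

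Any two pairs $(M,c)$ and $(\widetilde M,\tilde c)$ are joined by the chain
$$(M,c),\ (M,\mathbf 0),\ (\widehat M,\mathbf 0),\ (\widehat M,\mathbf 1),\ (\widetilde M,\mathbf 1),\ (\widetilde M,\tilde c),$$
where $\widehat M[\mathbf 0]=M[\mathbf 0]$ and $\widehat M[\mathbf 1]=\widetilde M[\mathbf 1]$. Each step preserves the secret of $\mathsf P_1$ or that of $\mathsf P_2$, and both parties see $Q$. So the law of $Q$ varies by at most $5\eta$ with $(M,c)$, and
$$H(M|Q)\gtrsim2L\ell n,\qquad H(Y|Q)\gtrsim L\ell n.\tag{3}$$
Up to $\eta$, the law of $(A,Q)$ depends only on $M$, and that of $(B,Q)$ only on $Y$. Therefore
$$H(c|A,Q)\gtrsim n\dim C_t,\qquad H(M|B,Q)\gtrsim H(M|Y)=L\ell n.\tag{4}$$

We now join the experiments. Let $\mu_t(a,b)$ be the probability in experiment $t$ that $(A,B)=(a,b)$ and that $\mathsf P_1,\mathsf P_2$ both reconstruct correctly. The pointwise minimum of the $\mu_t$ has mass $1-o(1)$. Normalize it and draw $(A,B)$ from it. Then, independently for each $t$, draw $(M_t,c_t,Q_t)$ from its law in experiment $t$ given $(A,B)$ and correct reconstruction.

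This gives (a). Each experiment has changed by $o(1)$, so the bounds (2)–(4) still hold. Moreover, $M_t$ is now a function of $(A,Q_t)$, and $Y_t$ is a function of $(B,Q_t)$. Since $H(A)\ge H(M_t|Q_t)$, we get $H(B|A)\lesssim\beta n$. Together with (4), this gives (b) for large $n$.

For (c), we show that the distance $d_t=\mathbb E|c_t'+c_t''|$ is nearly determined by $H(A|B',B'')$, which does not involve $t$. Drop the index $t$ from $M,Y,Q$. The values $Y'=(c',M[c'])$ and $Y''=(c'',M[c''])$ come from the same table $M$. On average they reveal $\ell n+d_t$ of its $2\ell n$ entries, so
$$H(Y',Y'')\le2\ell n+L(\ell n+d_t),\qquad H(M|Y',Y'')\le L(\ell n-d_t).$$
By (2)–(4),
$$H(B|Y,Q)=H(B|Q)-H(Y|Q)\le H(A,B)-H(M|B,Q)-H(Y|Q)\lesssim\beta n.$$
It follows that
$$\begin{aligned}H(A|B',B'')&\ge H(M|B',B'',Q)\\&\ge H(M|Q)-H(Y',Y'')-2H(B|Y,Q)\\&\gtrsim L(\ell n-d_t)-4\ell n.\end{aligned}$$
In the other direction, $I(A;Q)+H(A|M,Q)=H(A)-H(M|Q)\lesssim\beta n$. Hence
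$$\begin{aligned}H(A|B',B'')&=I(A;Q|B',B'')+H(A|B',B'',Q)\\&\le I(A;Q)+2H(B|A)+H(A|M,Q)+H(M|Y',Y'')\\&\lesssim L(\ell n-d_t)+3\ell n.\end{aligned}$$
The same bounds hold for $s$, and the $o(n)$ terms do not depend on the choice of copies. Thus $L|d_s-d_t|\lesssim7\ell n$. Since $L=8\ell$, (c) holds for large $n$. ∎

**Remark 1.** For a perfectly secure scheme, the proof has no error terms and works for every $n$. It then uses $|\mathcal R|$ only to bound $H(A,B)$, which is at most the entropy of the shares given the secrets. Theorem 1 therefore also holds with $\underline\rho$ replaced by the amortized value of this entropy over perfectly secure schemes. This is the cost measure used in [4].

## IV. 3SS for Domains That Encode Graphs

Graphs are finite, simple and vertex-colored. An *embedding* is a color-preserving isomorphism onto an induced subgraph. We write $mF$ for the disjoint union of $m$ copies of $F$.

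**Definition 4.** An *instance* consists of positive integer budgets $g_1,\dots,g_\kappa$ and a nonempty finite list of graphs. Each graph is properly colored with colors in $[\kappa]$ and has at most $g_j$ vertices of color $j$. Put $g=\sum_jg_j$. For $m\geq1$, an *$m$-host* is a graph with exactly $g_jm$ vertices of color $j$, for every $j$.

- The instance is *feasible* if, for some $m$, there is an $m$-host into which $mF$ embeds for every listed $F$.
- It is *$\delta$-far* if there is no $m$ and no $m$-host into which every such $mF$ embeds after at most $\delta gm$ of its vertices are deleted.

Appendix B derives the following from [11], [12].

**Lemma 5.** No algorithm, given an instance and a rational $\delta\in(0,1]$, accepts whenever the instance is $\delta$-far and never when it is feasible.

Theorem 1 is immediate from Lemma 5 and the next theorem.

**Theorem 6.** From an instance and a rational $\delta\in(0,1]$, one can compute a domain $\mathcal S=\mathcal S(C_0,\dots,C_k)$ and an integer $r$ such that

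- if the instance is feasible, then $\overline\rho(\mathcal S)\le r$;
- if the instance is $\delta$-far, then $\underline\rho(\mathcal S)\ge r+1$.

### A. The Codes

We first modify the instance in two ways.

First, for each color $j$, we add to the list the edgeless graph $F_j$ with $g_j$ vertices of color $j$. The original graphs are numbered $F_{\kappa+1},\dots,F_k$. Let $\Delta$ be one more than the sum of their maximum degrees. In a host that witnesses feasibility, we may delete all edges outside the images of the embeddings. The host then has degrees at most $\Delta$ and is properly colored, so the new graphs embed as well. Thus feasibility is preserved, and clearly so is $\delta$-farness.

Second, we replace each $F_t$ by $JF_t$ and multiply the budgets by $J$. This preserves feasibility. It preserves $\delta$-farness because an $m$-host for the new instance is a $Jm$-host for the old one. It does not change $k$ or $\Delta$. We choose $J$ so that
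$$g\ge(k\Delta/\delta)^\alpha,\tag{5}$$
where $\alpha$ is a sufficiently large absolute integer constant. Set
$$K=g\Delta,\qquad\nu=gK,\qquad\Lambda=20\kappa\nu^2,\qquad\ell=\nu\Lambda+2\kappa\nu.$$

For $t\ge1$, we describe $F_t$ by *tags*. Each edge gets $g$ new tags, which belong to both its endpoints. Each vertex then gets private tags until it has exactly $K$. Finally we add unused tags until there are $\nu$ in all. Two vertices share $g$ tags if they are adjacent, and none otherwise.

Next we choose words in $\mathbb F_2^\ell$ as follows.

- Each vertex of color $j$ has a *vertex word* of weight $(\kappa+j-1)K$. These have disjoint supports.
- Each tag has a *tag word* of weight $\Lambda$. These have disjoint supports.
- A vertex word and a tag word have one common coordinate if the tag belongs to the vertex, and none otherwise.

These words cover fewer than $\ell$ coordinates, and each tag word has coordinates of its own. Together with $\mathbf 1$ they are therefore linearly independent. Let $C_t$ be the span of these words and $\mathbf 1$.

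The code $C_0$ has no tag words. It is spanned by $\mathbf 1$ and by $g$ disjoint vertex words, $g_j$ of which have color $j$ and weight $(\kappa+j-1)K$. Finally, with $L=8\ell$, let
$$r=2L\ell+g+\nu+k+1.$$

### B. A Scheme for Feasible Instances

Let $G$ be an $m$-host of maximum degree at most $\Delta$ into which every $mF_t$ embeds. Apply the construction above to $G$, with $\nu m$ tags and $\ell m$ coordinates.

Fix $t\ge1$. No edge joins two of the $m$ copies of $F_t$, so the copies have disjoint sets of tags. Distribute the remaining tags so that each copy has $\nu$. The vertex and tag words of one copy then have the same weights and intersections as those of $C_t$, and words from different copies have disjoint supports. Distribute the remaining coordinates to obtain $m$ blocks of length $\ell$. The words of the copies and the indicators of the blocks span a permuted copy of $C_t^m$.

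For $t=0$, do the same without tags, using any partition of the vertices of $G$ into $m$ groups with $g_j$ vertices of each color $j$.

Let $C$ be spanned by all the vertex words, tag words and block indicators. Then $\dim C\le(g+\nu+k+1)m$, and Lemma 3 gives $\overline\rho(\mathcal S)\le r$.

### C. A Lower Bound for Far Instances

We need two facts about the Boolean cube, both proved in Appendix A. For an injection $\iota:\mathcal I\to\mathcal J$ and $x\in\mathbb F_2^{\mathcal I}$, let $\iota(x)\in\mathbb F_2^{\mathcal J}$ have $x_i$ in position $\iota(i)$ and zeros elsewhere.

**Lemma 7.** Let the elements of finite sets $\mathcal I,\mathcal J$ have integer weights in $[\kappa,2\kappa)$, with each weight occurring at least as often in $\mathcal J$ as in $\mathcal I$. Write $\|\cdot\|$ for weighted Hamming weight. Let $X\in\mathbb F_2^{\mathcal I}$, $Y\in\mathbb F_2^{\mathcal J}$ and $Z$ satisfy $\operatorname{def}(X|Z)\le d$. Suppose that every copy $(X',Y')$ of $(X,Y)$ over $Z$ satisfies
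$$\big|\,\mathbb E\|X+X'\|-\mathbb E\|Y+Y'\|\,\big|\le d.$$
Then there are a weight-preserving injection $\iota:\mathcal I\to\mathcal J$ and a vector $y$, both functions of $Z$, such that
$$\mathbb E|Y+y+\iota(X)|=O\big(d+\kappa\sqrt{d|\mathcal I|}\big).$$

**Lemma 8.** Let an injection $\iota$ and a vector $y$ be functions of $Z$. Suppose that $\operatorname{def}(X|Z)\le d$ and $\mathbb E|Y+y+\iota(X)|\le d$. Fix $T\subseteq\mathcal I$. Call $i\in T$ *stuck* if some value of $Y_{\iota(i)}$ has conditional probability above $3/4$ given $(Z,X_{\mathcal I\setminus T})$. The expected number of stuck elements is $O(d)$.

Assume that $\underline\rho(\mathcal S)<r+1$. We construct a host which shows that the instance is not $\delta$-far. The notation $O_*(\cdot)$ hides a factor bounded by a fixed power of $k\Delta$. Note that $\kappa<k$.

Apply Lemma 4 with $\beta=g+\nu+k+2$, which is at most $\ell$. Expand $c_t$ in the basis of $C_t^n$ given by the construction. Let $U_t$ be the coefficients of the vertex words, $V_t$ those of the tag words, and $\Theta_t$ those of the $n$ all-ones words. For $t\ge1$, the vectors $U_t$ and $V_t$ are indexed by the vertices and the $\nu n$ tags of $nF_t$. The vector $U_0$ has length $gn$.

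From now on we include $\Theta_t$ in $Q_t$. Properties (a) and (c) are preserved. By (b) and (1),
$$H(B|A)\le(g+\nu+k+3)n,\qquad\operatorname{def}(U_t,V_t|A,Q_t)\le n,\tag{6}$$
where $V_0$ is empty.

We use (a) in the following form. Let $P$ be a function of $(B,Q_t)$, and let $E$ be a function of $B$ and the $Q_s$ with $s\ne t$. Then
$$I(B;P|A,E)=H(P|A,E)-H(P|A,B).\tag{7}$$
In particular, enlarging such an $E$ cannot increase this quantity.

We use (c) to check the hypothesis of Lemma 7. In each application, $Z$ contains $(A,Q_s,Q_t)$ for the two codes being compared, and $X,Y$ are functions of $(Z,B)$. Any copy of $(X,Y)$ over $Z$ then comes from a copy of $B$ over $Z$, obtained by sampling from the law of $B$ given $(Z,X,Y)$. Coefficients that are listed in $Z$ have the same values on $B$ and on its copy.

The first claim matches the tags of the different graphs. Let $Z_*=(A,(Q_t,U_t)_{1\le t\le k})$.

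**Claim 9.** For every $t\ge1$, we have $\operatorname{def}(V_t|Z_*)=O_*(gn)$. Moreover, there are a bijection $\pi_t$ from the tags of $nF_t$ to those of $nF_1$ and a vector $y_t$, both functions of $Z_*$, such that
$$\mathbb E|V_1+y_t+\pi_t(V_t)|=O_*(g^{3/2}n).$$

*Proof.* For $s\ge1$, (6) gives
$$I(B;Q_s,U_s|A)\le H(B|A)-H(V_s|A,Q_s,U_s)\le(g+k+4)n.$$
By the chain rule and (7),
$$\operatorname{def}(V_t|Z_*)\le\operatorname{def}(V_t|A,Q_t,U_t)+\sum_{s\ge1,\ s\ne t}I(B;Q_s,U_s|A)=O_*(gn).$$
For a copy over $Z_*$, we have $|c_s+c_s'|=\Lambda|V_s+V_s'|$ for all $s\ge1$. By (c), Lemma 7 applies to $X=V_t$ and $Y=V_1$ with unit weights, $d=O_*(gn)$ and $|\mathcal I|=g^2\Delta n$. ∎

The second claim matches the vertices. Let $U_t^j$ be the part of $U_t$ of color $j$, and let $U_t^{-j}$ be the rest. For $t\ge1$, put $Z_t=(A,Q_0,Q_t,V_t)$. For $t>\kappa\ge j$, put $Z_{t,j}=(Z_t,U_t^{-j},Q_j,V_j)$.

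**Claim 10.** For $t>\kappa\ge j$, we have $\operatorname{def}(U_t^j|Z_{t,j})=O_*(g^{3/4}n)$. Moreover, there are an injection $\iota_{t,j}$ from the color-$j$ vertices of $nF_t$ to the vertices of $nF_j$ and a vector $y_{t,j}$, both functions of $Z_{t,j}$, such that
$$\mathbb E|U_j+y_{t,j}+\iota_{t,j}(U_t^j)|=O_*(g^{7/8}n).$$

*Proof.* We first compare an arbitrary $t\ge1$ with the code $C_0$. Let $B'$ be a conditionally independent copy of $B$ over $(A,Q_0,Q_t)$. The vertex words of any one code have total weight at most $2\kappa\nu$. Hence
$$|c_0+c_0'|\le2\kappa\nu n,\qquad|c_t+c_t'|\ge\Lambda|V_t+V_t'|-2\kappa\nu n.$$
By (c), $\mathbb E|V_t+V_t'|\le5\kappa\nu n/\Lambda=n/(4\nu)$. Conditional independence and (1) now give
$$H(V_t|A,Q_0,Q_t)\le H(V_t+V_t')\le n.$$
With (6), this yields $I(V_t;Q_0|A,Q_t)\ge(\nu-2)n$. So by (7),
$$I(B;Q_0|A)\ge I(B;Q_0|A,Q_t)\ge(\nu-2)n+I(B;Q_0|A,Q_t,V_t).$$
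Using the bound on $H(B|A)$ in (6), we obtain
$$H(B|A,Q_0)+I(B;Q_0|A,Q_t,V_t)\le(g+k+5)n.$$
The first term is at least $H(U_0|A,Q_0)\ge(g-1)n$, so the second is $O_*(n)$. Consequently,
$$H(B|A,Q_0)\le gn+O_*(n),\qquad\operatorname{def}(U_t|Z_t)=O_*(n).\tag{8}$$

Give color $j$ the weight $\kappa+j-1$. For a copy over $Z_t$, we have $|c_s+c_s'|=K\|U_s+U_s'\|$ for $s\in\{0,t\}$. So Lemma 7 applies to $X=U_t$ and $Y=U_0$, and gives expected error $O_*(g^{1/2}n)$. Its injection preserves colors. It therefore predicts $U_0^{-j}$ from $(Z_t,U_t^{-j})$, and (1) gives
$$H(U_0^{-j}|Z_t,U_t^{-j})=O_*(g^{3/4}n).\tag{9}$$

Now apply (8) and (9) to the graph $F_j$, for which $U_j^{-j}$ is empty. With (6), they give
$$\begin{aligned}H(B|A,Q_0,U_0^{-j})&=H(B|A,Q_0)-H(U_0^{-j}|A,Q_0)\le g_jn+O_*(n),\\H(B|Z_j,U_0^{-j})&\ge H(U_j|Z_j)-H(U_0^{-j}|Z_j)\ge g_jn-O_*(g^{3/4}n).\end{aligned}$$
Subtracting, we get $I(B;Q_j,V_j|A,Q_0,U_0^{-j})=O_*(g^{3/4}n)$. For $t>\kappa$, the chain rule, (7) and (9) then imply
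$$\begin{aligned}I(B;Q_j,V_j|Z_t,U_t^{-j})&\le H(U_0^{-j}|Z_t,U_t^{-j})+I(B;Q_j,V_j|A,Q_0,U_0^{-j})\\&=O_*(g^{3/4}n).\end{aligned}$$
Since $\operatorname{def}(U_t^j|Z_t,U_t^{-j})=O_*(n)$ by (8), the stated deficiency bound follows.

For a copy over $Z_{t,j}$, both $c_t$ and $c_j$ change only by vertex words of color $j$. By (c), Lemma 7 applies to $X=U_t^j$ and $Y=U_j$ with unit weights, $d=O_*(g^{3/4}n)$ and $|\mathcal I|\le gn$. ∎

It remains to show that the two matchings are compatible. Fix $t>\kappa\ge j$, and write $\iota=\iota_{t,j}$ and $\pi=\pi_j^{-1}\pi_t$. Let $v$ be a color-$j$ vertex and $\sigma$ a tag of $nF_t$. Call $(v,\sigma)$ a *defect* if $\pi(\sigma)$ belongs to $\iota(v)$ but $\sigma$ does not belong to $v$.

**Claim 11.** The expected number of defects is $O_*(g^{15/8}n)$.

*Proof.* Let $T$ be a uniformly random set of color-$j$ vertices of $nF_t$, independent of everything else. Let $T'$ be the set of tags that belong to no vertex of $T$. Given $T$ and all the earlier variables, draw independently

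- $B'$ from the law of $B$ given $Z_{t,j}$ and the coordinates of $U_t^j$ outside $T$;
- $B''$ from the law of $B$ given $Z_*$ and the coordinates of $V_t$ outside $T'$.

Both are copies of $B$ over $(A,Q_t,Q_j)$. For $s\in\{t,j\}$, let $\omega_s$ be the number of coordinates common to the supports of $c_s+c_s'$ and $c_s+c_s''$. Then
$$2\omega_s=|c_s+c_s'|+|c_s+c_s''|-|c_s'+c_s''|.$$
The word $c_t+c_t'$ is a sum of vertex words from $T$, and $c_t+c_t''$ is a sum of tag words from $T'$. Thus $\omega_t=0$. Three applications of (c) give $\mathbb E\,\omega_j\le3n/2$.

Likewise, $c_j+c_j'$ is a sum of vertex words, and $c_j+c_j''$ is a sum of tag words. So $\omega_j$ counts the pairs consisting of a vertex of $nF_j$ and one of its tags, such that $B'$ changes the coefficient of the vertex and $B''$ changes that of the tag.

For each value of $T$, apply Lemma 8 to $(U_t^j,U_j,Z_{t,j})$ with $\iota$ and $T$, and to $(V_t,V_j,Z_*)$ with $\pi$ and $T'$. The hypotheses follow from Claim 10 and from Claim 9 for $t$ and $j$. In expectation, there are $O_*(g^{7/8}n)$ stuck vertices and $O_*(g^{3/2}n)$ stuck tags.

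A tag belongs to at most one vertex of color $j$, and the defects do not depend on $T$. Hence each defect $(v,\sigma)$ has $v\in T$ and $\sigma\in T'$ with probability at least $1/4$. Suppose that this happens and that neither $v$ nor $\sigma$ is stuck. Then $(\iota(v),\pi(\sigma))$ is counted by $\omega_j$ with conditional probability at least $1/16$.

A vertex lies in at most $K$ defects. A tag lies in at most one, because $F_j$ is edgeless and $\iota$ is injective. Therefore
$$\tfrac14\,\mathbb E[\text{number of defects}]\le16\,\mathbb E\,\omega_j+K\cdot O_*(g^{7/8}n)+O_*(g^{3/2}n)=O_*(g^{15/8}n).\qquad\blacksquare$$

Call a vertex *bad* if it lies in at least $g/4$ defects. Summed over all $t$ and $j$, the expected number of bad vertices is $O_*(g^{7/8}n)$. By (5), this is at most $\delta gn$. Fix an outcome with at most $\delta gn$ bad vertices.

Let $G$ have the vertices of $nF_1,\dots,nF_\kappa$, so that it is an $n$-host. To each vertex of $nF_j$, assign the image of its tag set under $\pi_j$. Join two vertices of $G$ if their assigned sets share more than $g/2$ tags.

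For $t>\kappa$, the maps $\iota_{t,j}$ combine into a color-preserving injection from the vertices of $nF_t$ to those of $G$. If $v$ is not bad, the set assigned to its image differs from the $\pi_t$-image of its own tags by replacing fewer than $g/4$ of the $K$ elements. For two such vertices, the number of shared tags therefore changes by less than $g/2$. That number was $g$ for adjacent vertices and $0$ for the others, so both adjacency and non-adjacency are preserved.

Thus $nF_t$ embeds in $G$ after its bad vertices are deleted. The graphs $nF_j$ with $j\le\kappa$ embed as the color classes. The instance is therefore not $\delta$-far, which completes the proof of Theorem 6. ∎

## V. Discussion

For a single instance, the randomness complexity of 3SS can be found by a finite search. Theorem 1 shows that the amortized rate cannot, and that it admits no general formula which an algorithm can approximate from below. In particular, this excludes single-letter expressions in entropies whose auxiliary variables have computable cardinality bounds.

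The result has three limitations. The hard domains have large alphabets, so the theorem says nothing about the two binary families singled out in [1]. The gap is additive and small compared with the rate, so we do not rule out approximation within every fixed ratio above one. Finally, our statistical security is required for every tuple of secrets. We make no claim about security that holds only on average over i.i.d. secrets.

The dealer in 3SS knows all the secrets. It would be interesting to know whether the amortized randomness of three-party secure computation, where the shares must be generated by interaction, is uncomputable as well.

## Appendix A. Details Omitted from the Proof of Theorem 6

We use two known results.

- **Marton's inequality [18].** A random vector $X\in\mathbb F_2^N$ can be coupled with a uniform $\widetilde X$ so that $\mathbb E|X+\widetilde X|\le\sqrt{N(N-H(X))}$.
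- **The Friedgut–Kalai–Naor theorem [17].** Suppose $f:\mathbb F_2^N\to\{\pm1\}$ has $\sum_{|S|\ge2}\hat f(S)^2\le\epsilon$. Then, outside a set of measure $O(\epsilon)$, $f$ agrees with a constant sign or with one of the functions $\pm(-1)^{x_i}$. The implied constant is absolute.

*Proof of Lemma 7.* Write $w_i,w_j$ for the weights, and put $e=d+4\kappa\sqrt{d|\mathcal I|}$. Apply Marton's inequality for each value of $Z$, and average using concavity. This gives a uniform $\widetilde X$, independent of $Z$, with $\mathbb E|X+\widetilde X|\le\sqrt{d|\mathcal I|}$.

Any copy of $(\widetilde X,Y)$ over $Z$ extends to a copy of $(\widetilde X,X,Y)$. So the distance hypothesis holds for $(\widetilde X,Y)$ with error $e$. It thus suffices to prove the bound $O(e)$ when $X$ is uniform and independent of $Z$, and the distance error is at most $e$.

For each value of $Z$ and each $j\in\mathcal J$, let $f_j(x)=\mathbb E[(-1)^{Y_j}\mid Z,X=x]$. Let $l_j$ be its Fourier part of degree at most one, and put
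$$\epsilon_j=\mathbb E\big[((-1)^{Y_j}-l_j(X))^2\,\big|\,Z\big]=1-\sum_{|S|\le1}\hat f_j(S)^2\ \ge\ \sum_{|S|\ge2}\hat f_j(S)^2.$$

Form $X'$ by independently keeping each coordinate of $X$ with probability $\lambda$ and resampling it otherwise. Draw $Y'$ afresh from the law of $Y$ given $Z$ and the input $X'$. Then
$$p_j(\lambda):=\mathbb P(Y_j\ne Y_j'|Z)=\tfrac12\Big(1-\sum_S\lambda^{|S|}\hat f_j(S)^2\Big),$$
and hence
$$2p_j(\tfrac12)-p_j(0)=\tfrac12\epsilon_j-\sum_{|S|\ge2}2^{-|S|}\hat f_j(S)^2\ge\tfrac14\epsilon_j.$$
For a coordinate of $X$, the same combination of probabilities is $2\cdot\frac14-\frac12=0$. The distance hypothesis for $\lambda=\frac12$ and $\lambda=0$ therefore gives $\mathbb E\sum_jw_j\epsilon_j\le12e$.

The function $\operatorname{sgn}l_j$, with ties broken arbitrarily, is a nearest sign to $l_j$. Its squared distance from $l_j$ is thus at most $\epsilon_j$, and so is its Fourier weight above degree one. It also differs from $(-1)^{Y_j}$ with conditional probability at most $\epsilon_j$. By the Friedgut–Kalai–Naor theorem, there is a map $\Phi$, depending on $Z$, whose coordinates have the form $\Phi_j(x)=y_j$ or $\Phi_j(x)=y_j+x_i$, such that
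$$\mathbb E\|Y+\Phi(X)\|=O(e).$$

Let $m_i$ be the total weight of the coordinates of $\Phi$ that depend on $x_i$. For a set $T\subseteq\mathcal I$ that is a function of $Z$, let $X'$ be $X$ with the coordinates in $T$ flipped, and draw $Y'$ as before. Since $\|\Phi(X)+\Phi(X')\|=\sum_{i\in T}m_i$, the distance hypothesis gives
$$\Big|\mathbb E\sum_{i\in T}(m_i-w_i)\Big|=O(e).$$
Taking $T=\{i:m_i>w_i\}$ and then its complement yields $\mathbb E\sum_i|m_i-w_i|=O(e)$.

If $m_i=w_i$, then exactly one coordinate $j$ depends on $x_i$, and $w_j=w_i$. This is because all weights lie in $[\kappa,2\kappa)$. Set $\iota(i)=j$ for these $i$, and extend $\iota$ to a weight-preserving injection.

Each remaining $i$ has $|m_i-w_i|\ge1$, and at most $m_i/\kappa\le3|m_i-w_i|$ coordinates depend on it. So $\Phi(X)$ and $y+\iota(X)$ differ in at most $4\sum_i|m_i-w_i|$ coordinates. The lemma follows. ∎

*Proof of Lemma 8.* Let $Z_T=(Z,X_{\mathcal I\setminus T})$. By (1) and subadditivity of entropy, $\sum_{i\in T}(1-H(X_i|Z_T))\le d$. If $i$ is stuck, then given $Z_T$, one of the following holds:

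- some value of $X_i$ has probability above $5/8$;
- the event $Y_{\iota(i)}\ne y_{\iota(i)}+X_i$ has probability at least $1/8$.

In expectation, at most $d/(1-h(5/8))$ elements are of the first kind, and at most $8d$ are of the second. ∎

## Appendix B. Undecidability of the Graph Problem

A *subgroup test* consists of a finite set $\Gamma$ of generators, a finite set of words in the generators and their inverses, and a rational payoff in $[0,1]$ for every subset of these words. An *action* assigns to each generator a permutation of one common finite nonempty set. The payoff of a point is that of the set of test words that fix it. The *value* of the action is the average payoff of its points. The *sofic value* $v^*$ of the test is the supremum of the values of all actions.

The tests of [11] with rational challenge distributions take this form after averaging over the challenges. We use the following result.

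**Theorem 12 (Bowen, Chapman, Lubotzky and Vidick [11]; Bowen, Chapman and Vidick [12]).** No algorithm, given a subgroup test and a rational $\theta>0$, approximates $v^*$ to within $\theta$.

*Proof of Lemma 5.* Fix a test. Let $d\ge1$ bound the lengths of its words, and put $b=(2|\Gamma|+1)^d$.

A *pattern* is a rooted set of at most $b$ points, with a partial injection for each generator, in which every test word can be followed from the root. Its payoff is that of the set of test words that return to the root. If a pattern maps injectively into an action and its arcs are preserved, then the image of the root has the same payoff. List all patterns up to isomorphism, each $b^2$ times, as $\tau_1,\dots,\tau_p$. Let $v_1,\dots,v_p$ be their payoffs.

In an action, the ball of radius $d$ around a point, with all arcs inside it, is a pattern. It meets the balls of fewer than $b^2$ other points. By greedy coloring, we can give every point a *class* $i\in[p]$ so that its ball is $\tau_i$ and points of the same class have disjoint balls.

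We represent actions and patterns by colored graphs. Each point becomes a vertex of color $\bullet$. Each arc with generator $s$ becomes a path colored $\bullet,s^+,s^0,s^-,\bullet$ from its tail to its head, with three new inner vertices. A point is *marked* with $i$ by attaching a new leaf of color $i$.

Let $N\geq 1$, and let $\mathbf a=(a_1,\dots,a_p)$ be nonnegative integers with $\sum_ia_i\le N$. We define an instance with budget $N$ for each of the colors $\bullet,s^+,s^0,s^-$, and budget $a_i$ for color $i$. Its graphs are the following.

- *Stars:* $N$ disjoint stars, each with a center of color $\bullet$ and one leaf of each color $s^+$ and $s^-$. For every $i$, exactly $a_i$ centers are marked with $i$, and no center has two marks.
- *Links:* the disjoint union, over all $s$, of $N$ paths colored $s^+,s^0,s^-$.
- For every $i$, the union of $a_i$ disjoint copies of the graph of $\tau_i$, each with its root marked with $i$.

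We omit zero budgets and empty graphs, and we discard $\mathbf a$ if one of its graphs exceeds a budget. Put $v(\mathbf a)=\frac1N\sum_ia_iv_i$ and $\delta=1/g$, where $g$ is the total budget.

*(i) If some action has value $v$, then some feasible instance has $v(\mathbf a)\ge v-p/N$.*

Let the action have $m$ points, a fraction $f_i$ of which are in class $i$. Put $a_i=\lfloor Nf_i\rfloor$, so that $v(\mathbf a)\ge v-p/N$. Take $N$ disjoint copies of the action, and mark $a_im$ points of class $i$ with $i$. The resulting graph is an $m$-host.

Deleting its vertices of the colors $s^0$ leaves $m$ copies of Stars. The inner vertices of the arcs induce $m$ copies of Links. The balls of the points marked $i$ are disjoint, and together with their marks they induce $a_im$ disjoint copies of the marked graph of $\tau_i$. So $\mathbf a$ is not discarded, and its instance is feasible.

*(ii) If the instance of $\mathbf a$ is not $\delta$-far, then $v^*\ge v(\mathbf a)-3p/N$.*

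Take an $m$-host into which $m$ copies of each listed graph embed after at most $m$ deletions. Stars and Links each use the full budget of every color that they contain. Hence each of their embeddings misses at most $m$ host vertices of those colors. Remove these at most $2m$ vertices.

On the colors of Stars, the remaining graph is an induced subgraph of $m$ copies of Stars, and likewise for Links. Thus, for each $s$, the paths colored $\bullet,s^+,s^0,s^-,\bullet$ define a partial injection, and no point has two marks. Extend these injections to permutations of all $Nm$ host vertices of color $\bullet$.

For each $i$, at least $(a_i-3)m$ copies of the marked graph of $\tau_i$ survive intact. Their roots have payoff $v_i$ in the action just defined. All these roots are distinct, since copies with the same $i$ are disjoint and no point has two marks. The value of the action is therefore at least $v(\mathbf a)-3p/N$.

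Now suppose that an algorithm as in Lemma 5 exists, and run it in parallel on all these instances. Whenever, for some $N$ and rational $q$, it has accepted all the finitely many instances with that $N$ and with $v(\mathbf a)\ge q$, output $q+p/N$. By (i), each output is an upper bound on $v^*$. By (ii), such an output occurs whenever $q>v^*+3p/N$. So the outputs have infimum $v^*$.

Enumerating all actions gives lower bounds with supremum $v^*$. Running both procedures until their bounds are within $\theta$ of each other contradicts Theorem 12. ∎
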